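\documentclass{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newcommand{\RE}{\mathbb{R}}
\newcommand{\CO}{\mathbb{C}}
\newcommand{\MG}{\mathbb{G}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\qM}{\hat{M}}
\newcommand{\qp}{\hat{p}}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Separable Implicit Port-Hamiltonian \\ Representations of Linear Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting methods for implicit port-Hamiltonian systems exploit a separable Hamiltonian $K(p)+V(r)$, obtained by adding coordinates and constraints. For a generic inertia with $d$ degrees of freedom, a smooth $K$ with positive definite Hessian requires at least $d(d+1)/2$ coordinates. It is shown that this quadratic cost is due to the smoothness of $K$ at the single point $p=0$. Every smooth mechanical port-Hamiltonian system on a closed $d$-manifold has an exact separable representation with $32d-3$ coordinates, smooth constraints, a linear potential, and a strongly convex $K$ that has Lipschitz gradient and is smooth for $p\ne0$. In geometric terms, every closed Riemannian $d$-manifold embeds smoothly and isometrically in some normed space of dimension $32d-3$. Linear growth is optimal: for $d\ge3$, a generic inertia needs at least $2d$ coordinates. The associated sampled-data model is symmetric, symplectic for zero input, and of order two on bounded sets, including the states at rest.
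\end{abstract}

\begin{keywords}
port-Hamiltonian systems, implicit systems, separable Hamiltonians, isometric embeddings, symplectic integration, sampled-data systems
\end{keywords}

\section{Introduction}

A mechanical port-Hamiltonian (PH) system with $d$ degrees of freedom can be written \emph{explicitly}, as a differential equation on a cotangent bundle, or \emph{implicitly}, as a differential-algebraic equation in $n>d$ Cartesian coordinates. Casta\~nos, Michalska, Gromov and Hayward~\cite{cmgh} point out that the second form often has a separable Hamiltonian $H=K(p)+V(r)$. They use this to derive second-order sampled-data models from a splitting method of Reich~\cite{reich}, and they name the larger dimension as a price of the simpler Hamiltonian. We ask how high this price has to be.

For a constant mass matrix the answer is classical, because a representation is then an isometric embedding of the inertia metric in Euclidean space. Such an embedding exists by Nash's theorem~\cite{nash56}, with $n=d^2/2+\cO(d)$~\cite{gromovrokhlin,gunther}, and a generic metric needs $n\ge d(d+1)/2$~\cite{gromovrokhlin}. Embeddings of class $C^1$ or $C^{1,\theta}$ exist already in $\RE^{2d}$~\cite{nash54,cao}. They cannot serve as constraints, since the Lagrange multipliers involve second derivatives.

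A splitting method, however, does not need $K$ to be quadratic. A convex $K$ that is even and homogeneous of degree two corresponds to a normed space. Local embeddings of Finsler metrics in normed spaces of dimension $2d$ go back to Gu~\cite{gu}; see also~\cite{bi11}. Burago and Ivanov~\cite{bi94} embedded every compact Finsler manifold in a finite-dimensional normed space, but in that generality the dimension cannot be bounded in terms of $d$. For smooth global embeddings of general Riemannian manifolds in normed spaces, we know of no earlier bound better than the quadratic one inherited from the Euclidean case.

\subsection*{Contribution}
We construct, for every smooth mechanical PH system on a closed manifold, an exact separable representation with $n=32d-3$ (Theorem~\ref{thm:main}). For closed manifolds that are regular level sets, as in~\cite{cmgh}, $n=24d+5$ suffices. The function $K$ depends on the system. It is smooth away from $p=0$, with Hessian as close to the identity as desired.

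For $d\ge3$ and a generic inertia, the result is sharp in two respects (Theorem~\ref{thm:lower}). No separable representation has $n<2d$, and the classical quadratic bound returns if the Hessian of $K$ is continuous and positive definite everywhere. The singularity at $p=0$ costs the model of~\cite{cmgh} neither its order nor its symplecticity (Theorem~\ref{thm:model}). For regular level sets, all the standing assumptions of~\cite{cmgh} can be restored by adding one redundant degree of freedom that never stops (Corollary~\ref{cor:fly}).

Fitting a norm to an embedding is an idea from Finsler geometry~\cite{gu,bi94}. The difficulty is to keep that norm convex in a fixed dimension. We first approximate the inertia in dimension $\cO(d)$, with an error that decays as a power of the frequency of the embedding, the exponent being independent of $d$. This step adapts the quantitative obstruction theory of Chambers, Dotterrer, Manin and Weinberger~\cite{cdmw}. We then add $\cO(d)$ coordinates whose velocities reveal the position, in the manner of a vernier scale. The error thereby becomes a function of the velocity alone, with a small Hessian, and is absorbed into the kinetic energy.

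\subsection*{Paper structure}
Section~\ref{sec:rep} defines separable representations and proves the lower bounds. The approximation step is carried out in \S~\ref{sec:approx} and the exact representation is built in \S~\ref{sec:exact}. The sampled-data model is analyzed in \S~\ref{sec:model}.

\section{Separable implicit representations} \label{sec:rep}

\subsection{The explicit system}

Throughout, $Q$ is a connected closed manifold of dimension $d\ge1$, and smooth means $C^\infty$. A mechanical PH system consists of a Riemannian metric $\qM$ (the inertia), a potential $\hat V$ and input one-forms $\hat U^l$, all smooth on $Q$. With $\hat H=\frac12\qp^\top\qM(q)^{-1}\qp+\hat V(q)$, its equations are
\begin{equation} \label{eq:expl}
 \dot q=\nabla_{\qp}\hat H \;, \quad \dot{\qp}=-\nabla_q\hat H+\hat U(q)u \;, \quad y=\hat U(q)^\top\dot q \;.
\end{equation}
For a map $f$ from $Q$ to a real or complex Euclidean space, $|\rd f|^2$ denotes the quadratic form $v\mapsto|\rd f(v)|^2$, and $Df$ is the Jacobian in local coordinates.

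\subsection{The implicit system}

\begin{definition}
A \emph{separable representation} of~\eqref{eq:expl} of dimension $n$ consists of a smooth embedding $\imath:Q\to\RE^n$, a strictly convex superlinear function $K^*:\RE^n\to\RE$ with locally Lipschitz gradient, and a smooth function $V$ and smooth one-forms $U^l$ on $\RE^n$, such that $V\circ\imath=\hat V$, $\imath^*U^l=\hat U^l$ and
\begin{equation} \label{eq:iso}
 K^*\big(\rd\imath(v)\big)=\tfrac12\qM(v,v) \quad \text{for all } v\in TQ \;.
\end{equation}
Its Hamiltonian is $H=K(p)+V(r)$, where $K$ is the Legendre transform of $K^*$.
\end{definition}

Thus $K$ is $C^1$ and $\nabla K=(\nabla K^*)^{-1}$. Let $\MG=\imath(Q)$ be described locally by $n-d$ independent constraints $g=0$, with Jacobian $G$. The implicit equations are
\begin{equation} \label{eq:impl}
\begin{aligned}
 \dot r&=\nabla K(p) \;, & \dot p&=-\nabla V(r)-G(r)^\top\lambda+U(r)u \;, \\
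 y&=U(r)^\top\nabla K(p) \;, & 0&=g(r) \;,
\end{aligned}
\end{equation}
on the phase space $L\MG=\{(r,p) \mid r\in\MG,\ \nabla K(p)\in T_r\MG\}$.

The points of $L\MG$ are the pairs $r=\imath(q)$, $p=\nabla K^*(D\imath(q)v)$. Differentiation of~\eqref{eq:iso} gives
\begin{equation} \label{eq:diff}
 D\imath^\top p=\qM v \;, \qquad p\cdot(\partial_iD\imath)v=\tfrac12v^\top(\partial_i\qM)v \;.
\end{equation}
By the first identity, $(r,p)\mapsto(q,\qp)=(q,D\imath^\top p)$ is a bijection of $L\MG$ onto $T^*Q$ that matches the Hamiltonians and the outputs. By the second, the equation for $\dot\qp$ in~\eqref{eq:expl} is equivalent to $D\imath^\top(\dot p+\nabla V-Uu)=0$. Since $\ker D\imath^\top$ is the range of $G^\top$, the two systems have the same trajectories. Here $p(t)$ is locally Lipschitz and its equation holds for almost every $t$.

For a separable Hamiltonian, the standing assumptions of~\cite{cmgh} read as follows. We impose them only where stated.

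\begin{assumption} \label{ass:g}
$\MG=g^{-1}(0)$ for a smooth $g:\RE^n\to\RE^{n-d}$ with regular value $0$.
\end{assumption}

\begin{assumption} \label{ass:K}
$K$ is $C^2$ and $\nabla^2K(p)$ is positive definite for every $p\in\RE^n$.
\end{assumption}

Assumption~\ref{ass:g} makes the normal bundle trivial, so it forces $Q$ to be stably parallelizable.

\subsection{Lower bounds on the dimension}

Part (ii) of the next theorem reduces at once to the known Euclidean bound~\cite{gromovrokhlin}. Part (i) needs a further argument, because the free function $K^*$ has more variables than the metric.

\begin{theorem} \label{thm:lower}
Let $d\ge3$. For an open and dense set of smooth metrics $\qM$ on $Q$, every separable representation satisfies
\begin{romannum}
 \item $n\ge2d$;
 \item $n\ge d(d+1)/2$ if Assumption~\ref{ass:K} holds.
\end{romannum}
\end{theorem}

\begin{proof}
Put $d_*=d(d+1)/2$ and note that $2d-1<d_*$. Cover $Q$ by the interiors of finitely many closed coordinate balls. As $s\to\infty$, the space of $s$-jets of metrics at a point has dimension $(d_*+o(1))s^d/d!$.

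We claim that, if (i) or (ii) fails, then at some point the $s$-jet of $\qM$ lies in a semialgebraic set $Z_s$, depending only on $d$ and $s$, of dimension at most $(d_*-1+o(1))s^d/d!$. For large $s$ the closure of $Z_s$ has codimension greater than $d$. The metrics whose jets avoid this closure on all the balls form an open set, which is dense by Thom's transversality theorem. So the claim suffices.

Suppose that (ii) fails. Then $K^*$ is $C^2$, and differentiating~\eqref{eq:iso} twice at $v=0$ gives $\qM=D\imath^\top\nabla^2K^*(0)D\imath$. After a linear change of coordinates in $\RE^n$, $\qM=D\imath^\top D\imath$. The $s$-jet of $\qM$ is thus a polynomial function of the $(s+1)$-jet of $\imath$, which has $(n+o(1))s^d/d!$ components with $n<d_*$.

Suppose that (i) fails. Inside one ball, consider the linear maps
\[
 P(q,v):\RE^{2d}\to\RE^n \;, \quad (w,z)\mapsto D^2\imath(q)(w,v)+D\imath(q)z \;.
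\]
Their kernels are nontrivial, and $w\ne0$ for every nonzero kernel element because $D\imath$ is injective. By~\eqref{eq:diff}, every kernel element satisfies
\begin{equation} \label{eq:kernel}
 \sum_iw^i(\partial_i\qM)(v,v)+2\qM(v,z)=0 \;.
\end{equation}
Choose $(q_0,v_0)$ where the rank of $P$ is maximal. Near this point, Cramer's rule gives a kernel element $(w,z)$ that is a rational function of $v$ and the $2$-jet of $\imath$, and that has one component, say $w^1$, equal to $1$. Only finitely many rational functions arise in this way.

Choose $v_1,\dots,v_{d_*}$ near $v_0$ such that a quadratic form is determined by its values on them. The equations~\eqref{eq:kernel} for these vectors can be solved for $\partial_1\qM$. Near $q_0$ they give
\[
 \partial_1\qM=\mathcal A_0\qM+\sum_{i\ge2}\mathcal A_i\,\partial_i\qM \;,
\]
where the linear operators $\mathcal A_i$ are rational in the $v_l$ and the $2$-jet of $\imath$. Differentiate this system repeatedly. The $s$-jet of $\qM$ at $q_0$ is then one of finitely many rational functions of the $(s+1)$-jet of $\imath$, the vectors $v_l$, and the derivatives of $\qM$ of order at most $s$ that do not involve $\partial_1$. These are $n\binom{s+1+d}{d}+\cO(s^{d-1})$ parameters, and again $n<d_*$.
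\end{proof}

\subsubsection*{Example: A planar chain}

A planar pendulum made of $d$ point masses has as $Q$ the $d$-torus. The Cartesian coordinates of the masses give a separable representation with $n=2d$ and a constant mass matrix; the case $d=2$ is the example of~\cite{cmgh}. By Theorem~\ref{thm:lower}, this economy is fragile. For $d=100$, an arbitrarily small change of the inertia raises the dimension needed under Assumption~\ref{ass:K} from at most $200$ to at least $5050$.

\section{Approximate representations with a constant mass matrix} \label{sec:approx}

A metric is a sum of $2d$ squares of one-forms. If such a form $\beta$ is exact, then $\beta^2$ is realized by a single coordinate. We show that eight coordinates realize the square of \emph{any} one-form approximately, at a rate whose exponent does not depend on $d$.

For a real one-form $A$ and a map $\gamma$ with values in $\CO^4$, write $\cD\gamma=\rd\gamma-\ri A\gamma$. If $\gamma$ takes values in the unit sphere $S^7$ and $\cD\gamma$ is much smaller than $A$, then $|\rd\gamma|^2$ is close to $A^2$ in relative terms. We therefore look for maps with $\cD\gamma$ bounded although $A$ is large.

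\subsection{Controlled extensions}

We use two standard facts. First, $\pi_j(S^7)$ is finite for $j\ne7$~\cite{serre}. Second, two maps from a $7$-dimensional complex to $S^7$ that agree on the $6$-skeleton are homotopic if their difference cochain is an integral coboundary~\cite{whitehead}. The induction over skeleta and the rounding of a cochain below follow the method of~\cite{cdmw}. The hypothesis on $A\wedge(\rd A)^3$ was suggested by Manin's shadowing principle~\cite{manin}.

\begin{lemma} \label{lem:cell}
Every null-homotopic $\Lambda$-Lipschitz map $\partial[0,1]^j\to S^7$ has an extension to $[0,1]^j$ with Lipschitz constant bounded in terms of $j$ and $\Lambda$. For each $\xi\in\pi_j(S^7)$, it has a second extension, differing from the first by the class $\xi$, with Lipschitz constant bounded in terms of $j$, $\Lambda$ and $\xi$.
\end{lemma}

\begin{proof}
By the Arzel\`a--Ascoli theorem, finitely many of these boundary maps come within uniform distance $1$ of all the others. Fix a Lipschitz extension of each of them. Join the given map to a nearby one across a collar, by linear interpolation followed by normalization. Fill the rest of the cube with a rescaled copy of the fixed extension.

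For the second statement, precompose with a fixed Lipschitz self-map of the cube that is the identity on the boundary and collapses a central subcube to a point. In that subcube insert a rotated copy of a fixed Lipschitz representative of $\xi$.
\end{proof}

\begin{lemma} \label{lem:section}
Let $A$ be a smooth real one-form on $X=[-R,R]^a$, with $R$ a positive integer. If $|\rd A|\le1$ and $|A\wedge(\rd A)^3|\le1$, then there is a Lipschitz map $\gamma:X\to S^7$ with $|\cD\gamma|\le C$ almost everywhere, where $C$ depends only on $a$.
\end{lemma}

\begin{proof}
In this proof, bounded means bounded in terms of $a$. Divide $X$ into unit cubes. Call a map \emph{controlled} on a cell if it is Lipschitz there and $\cD\gamma$ is bounded along the cell. On a cell $c$, let $\theta_c(x)$ be the integral of $A$ along the segment from the center of $c$ to $x$. Since $|\rd A|\le1$, the form $A-\rd\theta_c$ is bounded on $c$. Hence $\gamma$ is controlled on $c$, or on a face of $c$, exactly when $e^{-\ri\theta_c}\gamma$ has bounded Lipschitz constant there. Multiplication by $e^{-\ri\theta_c}$ does not change difference classes, so Lemma~\ref{lem:cell} applies to controlled maps.

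We construct, by induction on $j$, a continuous map $\gamma:X\to S^7$ that is controlled on the $j$-skeleton. For $j=0$ take a constant. Suppose that $\gamma$ is controlled on the $(j-1)$-skeleton. Lemma~\ref{lem:cell} gives a controlled map $\gamma^0$ on the $j$-skeleton that agrees with $\gamma$ on the $(j-1)$-skeleton. Let $\xi(c)\in\pi_j(S^7)$ be the class by which $\gamma$ differs from $\gamma^0$ on the $j$-cell $c$.

If $j\ne7$, then $\xi$ takes values in a fixed finite set. By Lemma~\ref{lem:cell}, $\gamma$ is homotopic on each $j$-cell, relative to its boundary, to a controlled map. The homotopy extension property completes the step.

If $j=7$, then $\xi$ is an integer cochain, which need not be bounded. Let $\vartheta=\im(\bar z\cdot\rd z)$ on $S^7$, and define on $X\times S^7$
\[
 \Omega=A\wedge(\rd A)^3+(\vartheta-A)\wedge\sum_{i=0}^3(\rd A)^i\wedge(\rd\vartheta)^{3-i} \;.
\]
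We have $\rd\Omega=(\rd\vartheta)^4=0$. On each fiber, $\Omega$ restricts to the volume form $\vartheta\wedge(\rd\vartheta)^3$, whose integral we call $\Omega_0$. For every Lipschitz map $\gamma'$ into $S^7$, the relation $|\gamma'|=1$ gives
\[
 \gamma'^*\vartheta-A=\im(\overline{\gamma'}\cdot\cD\gamma') \;, \qquad
 \gamma'^*\rd\vartheta=\im(\overline{\cD\gamma'}\wedge\cD\gamma') \;.
\]
These identities and the hypotheses on $A$ show that the real $7$-cochain
\[
 \zeta(c)=\frac1{\Omega_0}\int_c(\mathrm{Id},\gamma^0)^*\Omega
\]
is bounded.

Let $\delta$ denote the coboundary. Since $X$ is contractible and $\Omega$ is closed, the degree of $\gamma^0$ on the boundary of an $8$-cell is the value of $\delta\zeta$ on that cell. The degree of $\gamma$ there is zero, so $\delta(\zeta+\xi)=0$. Thus $\zeta+\xi=\delta b$ for a real $6$-cochain $b$. The integer cochain
\[
 \xi'=\xi-\delta\lfloor b\rfloor=\delta\big(b-\lfloor b\rfloor\big)-\zeta
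\]
is bounded by $14+\sup|\zeta|$. By Lemma~\ref{lem:cell}, some controlled map on the $7$-skeleton differs from $\gamma^0$ by $\xi'$. It differs from $\gamma$ by an integral coboundary. It is therefore homotopic to $\gamma$ on the $7$-skeleton, and so it extends continuously to $X$.

The induction ends at $j=a$.
\end{proof}

\subsection{Squares of one-forms}

\begin{proposition} \label{prop:square}
Let $\beta$ be a smooth one-form on $Q$. For every $\ell\ge1$ there is a smooth $f:Q\to\CO^4$ such that
\[
 \big\||\rd f|^2-\beta^2\big\|_{C^s}\le C\ell^{\,s-3/4} \;, \quad s=0,1,2 \;,
\]
with $C$ independent of $\ell$.
\end{proposition}

\begin{proof}
Embed $Q$ in some $\RE^a$ and extend $\beta$ with compact support. All bounds below are uniform in $\ell$. Put $\kappa=c\,\ell^{7/4}$ and $A=\kappa\beta$. In the coordinates $x=\ell q$,
\[
 A_i(x)=c\,\ell^{3/4}\beta_i(x/\ell) \;.
\]
Thus $A=\cO(c\,\ell^{3/4})$, and its derivatives of each positive order are $\cO(c\,\ell^{-1/4})$. For a small fixed $c>0$, Lemma~\ref{lem:section} applies on a cube containing the $2$-neighborhood of $\ell Q$. Let $\gamma_1$ be the resulting map.

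To smooth it, take a nonnegative mollifier $\rho$ supported in a ball of radius $\tau\le1$, and set, near $\ell Q$,
\[
 \gamma_2(x)=\int\rho(x-x')\,e^{\ri A(x')\cdot(x-x')}\gamma_1(x')\,\rd x' \;.
\]
For fixed $x'$, the map $x\mapsto e^{-\ri A(x')\cdot(x-x')}\gamma_1(x)$ has bounded Lipschitz constant on $|x-x'|\le1$. Hence $|\gamma_2-\gamma_1|\le1/2$ for a small fixed $\tau$. The operator $\cD_i=\partial_i-\ri A_i(x)$ acts on the integral by applying $\partial_i-\ri(A_i(x)-A_i(x'))$ to the factor $\rho$. Each iterated $\cD$-derivative of $\gamma_2$ is therefore bounded.

By the rule $\partial_i(\bar\psi\cdot\psi')=\overline{\cD_i\psi}\cdot\psi'+\bar\psi\cdot\cD_i\psi'$, Hermitian products of such derivatives have bounded ordinary derivatives. This applies in particular to $|\gamma_2|^2$, so the iterated $\cD$-derivatives of $\gamma=\gamma_2/|\gamma_2|$ are bounded as well. Now $|\rd\gamma|^2=A^2+B$, where
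\[
 B_{ij}=A_i\im(\bar\gamma\cdot\cD_j\gamma)+A_j\im(\bar\gamma\cdot\cD_i\gamma)+\re(\overline{\cD_i\gamma}\cdot\cD_j\gamma) \;.
\]
The $B_{ij}$ and their $x$-derivatives are $\cO(\ell^{3/4})$. Put $f(q)=\gamma(\ell q)/\kappa$. In the original coordinates, $|\rd f|^2-\beta^2$ has components $c^{-2}\ell^{-3/2}B_{ij}(\ell q)$. Restriction to $Q$ gives the estimate.
\end{proof}

\section{An exact representation of linear dimension} \label{sec:exact}

The error in Proposition~\ref{prop:square} depends on the position, whereas $K^*$ sees only the ambient velocity. We now arrange for the velocity to determine the position with high precision.

\subsection{Generic coordinates}

The injectivity in (ii) below is the defining property of a totally nonparallel immersion. Its genericity in $\RE^{4d}$ is proved in~\cite{harrison}.

\begin{lemma} \label{lem:generic}
Let $J=3d-1$. There is a smooth $\varphi:Q\to\RE^{4d}$ such that
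\begin{romannum}
 \item $\varphi$ is an embedding;
 \item $v\mapsto\rd\varphi(v)$ is an injective immersion of the set of nonzero tangent vectors into $\RE^{4d}$;
 \item for every nonzero $v\in T_qQ$, the covectors $\rd\varphi_j(q)$ with $j\le J$ and $\rd\varphi_j(v)\ne0$ span $T_q^*Q$.
\end{romannum}
\end{lemma}

\begin{proof}
Embed $Q$ in a Euclidean space and let $\mathcal P$ be the space of polynomials of degree at most three. On $Q$, these realize all $2$-jets at a point and all pairs of $1$-jets at distinct points. We choose $\varphi\in\mathcal P^{4d}$.

Suppose that each of $m$ components of $\varphi$ is required to annihilate a nonzero linear functional, and that these functionals depend smoothly on a common parameter in a manifold of dimension less than $m$. The pairs of a parameter and a solution form a manifold of dimension less than $\dim\mathcal P^{4d}$. So almost every $\varphi$ is a solution for no value of the parameter.

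For (i), use the functionals $f(q)-f(q')$ with $q\ne q'$, and $\rd f(v)$ with $|v|=1$. They have $2d$ and $2d-1$ parameters. For injectivity in (ii), use $\rd f(v)-\rd f(v')$, with distinct base points and $|v|^2+|v'|^2=1$, which has $4d-1$ parameters. Equal base points are covered by (i). For the immersion property, use $D^2f(w,v)+Df\,z$ in local coordinates, with $|v|=|(w,z)|=1$, which has $4d-2$ parameters. In all these cases $m=4d$.

If (iii) fails, there are unit vectors $v,w$ at one point such that, for each $j\le J$, either $\rd\varphi_j(v)=0$ or $\rd\varphi_j(w)=0$. Each of these $2^J$ alternatives has $3d-2<J$ parameters.
\end{proof}

\subsection{Reading the position from the velocity}

For $\sigma\ge1$, append to $\varphi$ two families of spirals of the kind used by Nash~\cite{nash54}:
\[
 \Theta_\sigma=\Big(\varphi,\ \big(\sigma^{-1}e^{\ri\sigma\varphi_j}\big)_{j\le J},\ \big(\sigma^{-2}e^{\ri\sigma^2\varphi_j}\big)_{j\le J}\Big):Q\to\RE^{16d-4} \;.
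\]
The induced metric
\[
 M_0=|\rd\Theta_\sigma|^2=|\rd\varphi|^2+2\sum_{j\le J}(\rd\varphi_j)^2
\]
does not depend on $\sigma$.

\begin{proposition} \label{prop:read}
Let $E$ be a smooth field of quadratic forms on $Q$ with $\|E\|_{C^s}\le\eta\,\sigma^{3s}$ for $s=0,1,2$. There is a function $F$ on $\RE^{16d-4}$ that is even, homogeneous of degree two and smooth away from $0$, such that
\[
 F\big(\rd\Theta_\sigma(v)\big)=E(v,v) \quad \text{for all } v\in TQ \;,
\]
and $|\nabla^sF(w)|\le C\eta\,\sigma^2|w|^{2-s}$ for $w\ne0$ and $s=0,1,2$. The constant $C$ is independent of $\sigma$, $\eta$ and $E$.
\end{proposition}

\begin{proof}
Write $w=(t,z,z')\in\RE^{4d}\times\CO^J\times\CO^J$. If $w=\rd\Theta_\sigma(v)$ with $v\in T_qQ$, then
\begin{equation} \label{eq:vel}
 t_j=\rd\varphi_j(v) \;, \quad z_j=\ri t_je^{\ri\sigma\varphi_j(q)} \;, \quad z'_j=\ri t_je^{\ri\sigma^2\varphi_j(q)} \;.
\end{equation}
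Let $\Sigma$ be the unit tangent bundle of $M_0$. Its image under $\rd\Theta_\sigma$ lies in the unit sphere. Using a fixed smooth left inverse of $\rd\varphi$, write $E=\sum_{i,j}E_{ij}\,\rd\varphi_i\,\rd\varphi_j$ with $\|E_{ij}\|_{C^s}\le C\eta\,\sigma^{3s}$.

Fix $v^0\in\Sigma$, with base point $q^0$ and image $w^0=(t^0,z^0,z'^0)$. By Lemma~\ref{lem:generic}(iii) and compactness of $\Sigma$, there is a set $I$ of $d$ indices $j\le J$ for which all the $|t_j^0|$, $j\in I$, and the Jacobian of $\varphi_I=(\varphi_j)_{j\in I}$ at $q^0$ are bounded away from zero, uniformly in $v^0$. Thus $\varphi_I$ is a chart near $q^0$. Its domain and image contain balls of uniform radius about $q^0$ and $\varphi_I(q^0)$, and its inverse has uniformly bounded first and second derivatives.

Put $\varrho=c/\sigma$, where $c>0$ is a small constant. On the ball $|w-w^0|<2\varrho$, define a point $q(w)$ of this chart by
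\[
 \varphi_j\big(q(w)\big)=\varphi_j(q^0)+\sigma^{-2}\Arg(z'_j/z'^0_j) \;, \quad j\in I \;,
\]
where $\Arg$ is the principal argument. Since $|z'^0_j|=|t^0_j|$, this map is smooth for small $c$. Its first and second derivatives are $\cO(\sigma^{-2})$.

We claim that $q(w)=q$ whenever $w$ lies in the ball and equals $\rd\Theta_\sigma(v)$ for some $v\in\Sigma$ over $q$. By Lemma~\ref{lem:generic}(ii), $\rd\varphi$ embeds the compact manifold $\Sigma$. Hence $\dist(q,q^0)\le C|t-t^0|\le C\varrho$, and $q$ lies in the chart. For $j\in I$, put $\Delta_j=\varphi_j(q)-\varphi_j(q^0)$. For small $c$ we have $t_j/t_j^0>0$ and $|\sigma\Delta_j|\le Cc<\pi$. So~\eqref{eq:vel} gives
\[
 \sigma\Delta_j=\Arg(z_j/z^0_j)=\cO(\varrho) \;.
\]
This improves the bound to $|\sigma^2\Delta_j|\le Cc<\pi$. A second use of~\eqref{eq:vel} gives $\sigma^2\Delta_j=\Arg(z'_j/z'^0_j)$, which proves the claim.

On the ball, the function $\sum_{i,j}E_{ij}(q(w))\,t_it_j$ therefore has the required values on $\rd\Theta_\sigma(\Sigma)$. By the chain rule, its derivatives of order $s\le2$ are $\cO(\eta\,\sigma^s)$.

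To glue these functions, choose a maximal $\varrho$-separated set $\{w^m\}$ in $\rd\Theta_\sigma(\Sigma)$, and let $F_m$ be the function just constructed around $w^m$. Let $b_m$ be a smooth bump function, supported in $|w-w^m|<2\varrho$, equal to $1$ on $|w-w^m|\le\varrho$, with derivatives of order $s$ of size $\cO(\sigma^s)$. The number of supports that contain any one point is bounded in terms of $d$. Hence
\[
 \tilde F=\sum_mF_m\,b_m\prod_{m'<m}(1-b_{m'})
\]
has $C^2$ norm $\cO(\eta\,\sigma^2)$. The weights sum to one on $\rd\Theta_\sigma(\Sigma)$, so $\tilde F$ has the required values there. Take $F(w)=\frac12|w|^2\big(\tilde F(w/|w|)+\tilde F(-w/|w|)\big)$ and $F(0)=0$.
\end{proof}

\subsection{The representation}

Let $N$ be such that some $N$ smooth one-forms span $T_q^*Q$ at every point. Whitney's embedding theorem allows $N=2d$. A stably trivial bundle over $Q$ of rank greater than $d$ is trivial~\cite[Lemma 3.5]{km}. So one can take $N=d+1$ if $Q$ is stably parallelizable, and $N=d$ if it is parallelizable.

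\begin{theorem} \label{thm:main}
Let $0<\varepsilon<1$. Every smooth mechanical PH system~\eqref{eq:expl} on a closed $d$-manifold has a separable representation of dimension
\[
 n=16d+8N-3
\]
with the following properties.
\begin{romannum}
 \item $K^*$ is even, homogeneous of degree two and smooth away from $0$, and $\|\nabla^2K^*-\mathrm{Id}\|\le\varepsilon$ there.
 \item $V$ is linear.
 \item If $Q$ is stably parallelizable, then Assumption~\ref{ass:g} holds.
\end{romannum}
In particular, $n=32d-3$ always suffices, and $n=24d+5$ suffices if $Q$ is stably parallelizable.
\end{theorem}

\begin{proof}
The conclusions of Lemma~\ref{lem:generic} are unchanged if $\varphi$ is multiplied by a positive constant. Scale $\varphi$ down and choose $c>0$ so that
\[
 M_1=\qM-M_0-c^2(\rd\hat V)^2
\]
is positive definite. The $N$ spanning forms define a fiberwise injective linear map $P:TQ\to\RE^N$. With adjoints taken with respect to $M_1$, the map $P(P^\dagger P)^{-1/2}$ is a fiberwise isometry. Its components $\beta_1,\dots,\beta_N$ satisfy $M_1=\sum_i\beta_i^2$.

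Apply Proposition~\ref{prop:square} to each $\beta_i$ with $\ell=\sigma^3$, obtaining $f_i$, and put
\[
 \imath=\big(\Theta_\sigma,\ f_1,\dots,f_N,\ c\hat V\big):Q\to\RE^n \;.
\]
This is an embedding because $\varphi$ is one. The error
\[
 E=\qM-|\rd\imath|^2=\sum_i\big(\beta_i^2-|\rd f_i|^2\big)
\]
satisfies $\|E\|_{C^s}\le C\sigma^{-9/4}\sigma^{3s}$ for $s\le2$. Proposition~\ref{prop:read} gives a function $F$ with
\begin{equation} \label{eq:small}
 |\nabla^sF(w')|\le C\sigma^{-1/4}|w'|^{2-s} \;, \quad s=0,1,2 \;,
\end{equation}
where $w'$ denotes the first $16d-4$ components of $w\in\RE^n$.

For large $\sigma$ we have $|\rd\imath|^2\le2\qM\le CM_0$. So every vector $w=\rd\imath(v)$ satisfies $|w'|\ge c_1|w|$, with $c_1>0$ independent of $\sigma$. Fix a smooth function $\chi$ that vanishes near $0$ and equals $1$ on $[c_1,\infty)$. Define
\[
 K^*(w)=\tfrac12|w|^2+\tfrac12\chi\big(|w'|/|w|\big)F(w') \;, \quad K^*(0)=0 \;.
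\]
This function is even, homogeneous of degree two and smooth away from $0$, and
\[
 2K^*\big(\rd\imath(v)\big)=|\rd\imath(v)|^2+E(v,v)=\qM(v,v) \;.
\]
By~\eqref{eq:small}, its Hessian differs from the identity by $\cO(\sigma^{-1/4})$. Fix $\sigma$ so large that (i) holds. Then $K^*$ is strongly convex and its gradient is Lipschitz on all of $\RE^n$. Take $V(r)=r^n/c$, where $r^n$ is the last coordinate, and extend the $\hat U^l$ from $\MG$ to $\RE^n$ by a tubular neighborhood and a cutoff.

For (iii), the normal bundle of $\MG$ is stably trivial of rank $k=n-d>d+1$, hence trivial. A trivialization defines $g$ on a closed tubular neighborhood $\mathcal T$. By excision, the obstructions to extending $g$ to $\RE^n$ without further zeros lie in
\[
 H^{j+1}\big(\RE^n,\mathcal T;\pi_j(S^{k-1})\big)\cong\tilde H^j\big(Q;\pi_j(S^{k-1})\big) \;.
\]
These groups vanish because $d<k-1$. A sufficiently close smooth approximation of the extension, left unchanged near $\MG$, satisfies Assumption~\ref{ass:g}.
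\end{proof}

By Legendre duality, $K$ is also even, homogeneous of degree two and smooth away from $0$, and the eigenvalues of its Hessian lie between $(1+\varepsilon)^{-1}$ and $(1-\varepsilon)^{-1}$. Assumption~\ref{ass:K} can thus fail only at $p=0$. Since $\sqrt{2K^*}$ is a norm, the theorem has the following geometric form.

\begin{corollary}
Every smooth closed Riemannian $d$-manifold has a smooth embedding, preserving the lengths of tangent vectors, in a normed space of dimension $32d-3$. The norm depends on the manifold and the metric. It is smooth away from $0$ and can be taken arbitrarily $C^2$-close to the Euclidean norm on the unit sphere.
\end{corollary}

\subsubsection*{Example: A planar chain (continued)}

The torus is parallelizable, so every smooth inertia on it has a separable representation with $n=24d-3$. For $d=100$ this gives $2397$ coordinates, against the generic minimum of at least $5050$ under Assumption~\ref{ass:K}. More generally, $24d+5<d(d+1)/2$ for all $d\ge48$.

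\section{A sampled-data model} \label{sec:model}

Hold the input constant over an interval of length $h$, and put $Y(r)=-\nabla V(r)+U(r)u$. The flows of $\dot r=\nabla K(p)$ and of $\dot p=Y(r)$ are explicit. Taking their symmetric composition as the unconstrained method in~\cite[\S~4]{cmgh} gives the model
\begin{equation} \label{eq:model}
\begin{aligned}
 p_{1/2}&=p_0+\tfrac h2\big(Y(r_0)-G(r_0)^\top\nu\big) \;, \\
 r_1&=r_0+h\nabla K(p_{1/2}) \;, \\
 p_1&=p_{1/2}+\tfrac h2\big(Y(r_1)-G(r_1)^\top\mu\big) \;,
\end{aligned}
\end{equation}
where $\nu$ and $\mu$ are determined by $(r_1,p_1)\in L\MG$. The expansions used in~\cite{cmgh} need a smooth $K$, so they do not cover our representation at states of rest. We argue instead with a generating function, as in variational error analysis~\cite{mw}.

\begin{theorem} \label{thm:model}
Fix a representation given by Theorem~\ref{thm:main}, and let $(r_0,p_0)\in L\MG$ and $u$ range over bounded sets. For all sufficiently small $h\ne0$, the equations~\eqref{eq:model} have a unique solution with $r_1$ near $r_0$. In the coordinates $(q,\qp)$, the resulting map has the following properties.
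\begin{romannum}
 \item It is $C^2$ and symmetric, and it is symplectic when $u=0$.
 \item Its local error is $\cO(h^3)$, uniformly on these sets, including $p_0=0$.
 \item The energies and outputs at the two ends of the step satisfy
 \[
  H_1-H_0=\tfrac h2\,u^\top(y_0+y_1)+\cO(h^3) \;.
 \]
\end{romannum}
\end{theorem}

\begin{proof}
Let $S(q_0,q_1)=K^*(\imath(q_1)-\imath(q_0))$ and $\hat Y=-\nabla\hat V+\hat Uu$. Since $\nabla K^*$ is odd and homogeneous, the middle equation of~\eqref{eq:model} says that $p_{1/2}=\nabla K^*(r_1-r_0)/h$. Applying $D\imath^\top$ to the other two eliminates the multipliers and gives the equivalent system
\begin{equation} \label{eq:gen}
 \qp_0+\tfrac h2\hat Y(q_0)=-\tfrac1h\partial_{q_0}S \;, \qquad
 \qp_1-\tfrac h2\hat Y(q_1)=\tfrac1h\partial_{q_1}S \;.
\end{equation}

We compare $S$ with $S_0=\frac12\dist(q_0,q_1)^2$, the distance being that of $\qM$. Near the diagonal, use the smooth coordinates $(q,v)$ defined by $q_0=\exp_q(-v/2)$ and $q_1=\exp_q(v/2)$. The difference $\imath(q_1)-\imath(q_0)$ is odd in $v$. Writing $v=\tau\theta$ with $|\theta|=1$, we get
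\[
 \imath(q_1)-\imath(q_0)=\tau\big(D\imath(q)\theta+\tau^2b(q,\tau,\theta)\big)
\]
with $b$ smooth. By~\eqref{eq:iso} and homogeneity,
\[
 R:=S-S_0=\tau^2\big[K^*(D\imath\,\theta+\tau^2b)-K^*(D\imath\,\theta)\big]=\tau^4R_1(q,\tau,\theta) \;.
\]
Here $R_1$ is smooth up to $\tau=0$, because $D\imath\,\theta$ stays away from the origin. Therefore $\partial_q^i\partial_v^jR=\cO(|v|^{4-j})$ for $v\ne0$, and $S$ is $C^3$ near the diagonal. In a chart, with $\Delta=q_1-q_0$, we have $(\partial_{q_0}+\partial_{q_1})v=\cO(|\Delta|)$. Hence
\begin{equation} \label{eq:R}
 \partial_{q_0}R=\cO(|\Delta|^3) \;, \qquad (\partial_{q_0}+\partial_{q_1})R=\cO(|\Delta|^4) \;.
\end{equation}

The map $\Delta\mapsto-\partial_{q_0}S$ is $C^2$, vanishes at $\Delta=0$ and has derivative $\qM(q_0)$ there. By the implicit function theorem, \eqref{eq:gen} has a unique small solution $\Delta=\cO(h)$, which is $C^2$ in the data. The method is symmetric because $S(q_0,q_1)=S(q_1,q_0)$. For $u=0$ it is generated by $S/h-\frac h2(\hat V(q_0)+\hat V(q_1))$, so it is symplectic. This proves (i).

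The function $S_0/h$ generates the exact geodesic flow. With $S_0$ in place of $S$, the system~\eqref{eq:gen} is thus a Strang splitting of the smooth system~\eqref{eq:expl}, with local error $\cO(h^3)$. By the first estimate in~\eqref{eq:R}, the values of $\Delta$ for the two methods differ by $\cO(h^3)$. For the momenta, use
\[
 \qp_1-\qp_0=\tfrac1h(\partial_{q_0}+\partial_{q_1})S+\tfrac h2\big(\hat Y(q_0)+\hat Y(q_1)\big) \;.
\]
The smooth function $(\partial_{q_0}+\partial_{q_1})S_0$ is $\cO(|\Delta|^2)$, so its derivative in $\Delta$ is $\cO(h)$. Together with the second estimate in~\eqref{eq:R}, this shows that the two values of $\qp_1$ differ by $\cO(h^3)$. This proves (ii). Statement (iii) follows from (ii), the power balance $\dot{\hat H}=u^\top y$ and the trapezoidal rule.
\end{proof}

Theorem~\ref{thm:model} does not assert a modified vector field to all orders at states of rest. When full smoothness is wanted, those states can be avoided by adding a free rotor. Its angle is an additional degree of freedom, so the next statement does not conflict with Theorem~\ref{thm:lower}.

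\begin{corollary} \label{cor:fly}
Let $Q$ be stably parallelizable. There is an implicit system~\eqref{eq:impl} with $n=24d+21$ and $d+1$ degrees of freedom, with $K$ smooth everywhere and $V$ linear, that satisfies Assumptions~\ref{ass:g} and~\ref{ass:K}. On a submanifold that is invariant for all inputs, it is the product of~\eqref{eq:expl} with a uniform rotation of a circle.
\end{corollary}

\begin{proof}
Give $Q\times S^1$ the product metric, with the potential and input forms pulled back from $Q$. This manifold is parallelizable, so Theorem~\ref{thm:main} gives $n=24(d+1)-3$. Replace $K^*$ by
\[
 \tfrac12|w|^2+\chi(|w|)\big(K^*(w)-\tfrac12|w|^2\big) \;,
\]
where $\chi$ is a fixed smooth function that vanishes near $0$ and equals $1$ on $[\frac12,\infty)$. The new function is smooth and its Hessian is within $\cO(\varepsilon)$ of the identity. For small $\varepsilon$, its Legendre transform is therefore smooth and satisfies Assumption~\ref{ass:K}. The identity~\eqref{eq:iso} still holds for tangent vectors of length greater than $1$, so the dynamics there are unchanged. The states at which the rotor has angular velocity $2$ form the required submanifold.
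\end{proof}

\section{Conclusions}

For smooth mechanical PH systems on closed manifolds with $d\ge3$ and a generic inertia, the least dimension of a separable implicit representation lies between $2d$ and $32d-3$. It becomes quadratic in $d$ if the kinetic energy must have a continuous positive definite Hessian at every momentum. Dropping this requirement at $p=0$ leaves the constraints smooth, and the sampled-data model keeps its order, its symmetry and its symplecticity for zero input.

The construction is an existence result. The embedding oscillates rapidly, so the error constant in Theorem~\ref{thm:model} may be large and the admissible sampling period small; no gain in computing time is claimed. The best constant between $2$ and $32$ remains open.

\end{document}
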